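\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\veps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tproj}{T_{\mathtt{proj}}(\K)}
\newcommand{\Tsep}{T_{\mathtt{sep}}(\K)}
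\DeclareMathOperator*{\argmin}{argmin}

\title{Plain Least Squares for Efficient Online Exp-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to give a short proof that online exp-concave
optimization needs no generalized projections. Mhammedi and Gatmiry showed that
$O(d\ln(dT))$ regret over $T$ rounds in dimension $d$ can be attained with
$\widetilde O(d^2T+d^\omega\sqrt T)$ operations, plus one Euclidean projection
per round or, on a centrally symmetric set, logarithmically many separation
queries per round. Their proof and its two later simplifications each need a
device to control an internal iterate that may leave the feasible set: a
barrier, an occasional generalized projection, or a rescaling of the gradients.
We show that no such device is needed. We run ordinary unconstrained ridge
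regression, taking as feature vector the observed subgradient plus an outward
normal. The regret bound follows by estimating the final least-squares objective
once from below and once from above. One argument covers both oracles, and the
running time has no $d^\omega\sqrt T$ term.
\end{abstract}

\section{Introduction}

We study online convex optimization when the losses are exp-concave. A learner
is given a closed convex set $\K\subset\reals^d$. In each round $t=1,\dots,T$ it
commits to a point $\bu_t\in\K$. An adversary, who may look at $\bu_t$, then
picks an exp-concave function $f_t\colon\K\to\reals$. The learner pays
$f_t(\bu_t)$ and sees a subgradient $\bzeta_t$ of $f_t$ at $\bu_t$. It seeks to
keep the \emph{regret}
\[
\Reg_T:=\sum_{t=1}^T f_t(\bu_t)-\min_{\bw\in\K}\sum_{t=1}^T f_t(\bw)
\]
small while doing little computation.

Linear regression, logistic regression and portfolio selection are standard
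examples. The Online Newton Step (ONS) \cite{HAK07} has regret $O(d\ln T)$. Its
update takes $O(d^2)$ operations, apart from a \emph{generalized projection}
onto $\K$ in a norm that changes every round. The usual implementation of this
projection takes cubic time even on a ball, which led Koren \cite{Kor13} to ask
for a faster method in the stochastic setting.

Mhammedi and Gatmiry found one. Their main theorem \cite[Theorem~9]{MG23}
concerns $\alpha$-exp-concave, $1$-Lipschitz losses on a subset $\K$ of the unit
ball. It provides an algorithm with regret\footnote{Their bound is written with
$\alpha^{-1}+G$. We read $G$ as the Lipschitz constant, which their assumptions
set to $1$.} $O(d(\alpha^{-1}+1)\ln(dT))$ and total cost
\begin{itemize}
\item[(a)] $\widetilde O((\Tproj+d^2)T+d^\omega\sqrt T)$ for any such $\K$;
\item[(b)] $\widetilde O((\Tsep+d^2)T+d^\omega\sqrt T)$ if $\K=-\K$ and $\K$
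contains the ball of radius $1/\sqrt d$.
\end{itemize}
Here $\Tproj$ and $\Tsep$ are the costs of a Euclidean projection and of a
separation query, and $\omega$ is the exponent of matrix multiplication.

\paragraph{Contributions.}
We give a simpler proof of both parts (Theorem~\ref{thm:main}). The assumptions,
feedback and oracles are those of \cite{MG23}, the regret has the same order,
and the term $d^\omega\sqrt T$ disappears. Like the earlier simplifications
\cite{WZZ26,BZZ26}, we establish the guarantee with a different algorithm; we
make no claim about the iterates of the algorithm in \cite{MG23}.

In case (a), with $\beta=\min\{1/8,\alpha/2\}$, the algorithm is as follows. Let
$\bw_t$ be the minimizer over all of $\reals^d$ of
\[
\Phi_t(\bw)=\|\bw\|^2+\sum_{s<t}\bigl(1+\beta\inner{\bzeta_s+\bnu_s}{\bw-\bu_s}\bigr)^2 .
\]
Play the Euclidean projection $\bu_t$ of $\bw_t$ onto $\K$, and let $\bnu_t$ be
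the unit vector pointing from $\bu_t$ to $\bw_t$ (zero if they coincide). The
analysis consists of two inequalities, valid for every $\bw\in\K$:
\begin{equation}\label{eq:sandwich}
T-d\ln(1+T)\ \le\ \Phi_{T+1}(\bw)\ \le\ T+1-2\beta\sum_{t=1}^T\bigl(f_t(\bu_t)-f_t(\bw)\bigr).
\end{equation}
The left one holds because each new square is at least $1$ at the current
minimizer. The right one is exp-concavity, applied to each square. In case (b),
a bisection supplies $\bu_t$ and $\bnu_t$, and the same argument applies.

\paragraph{Related Works.}
The proof in \cite{MG23} reduces the problem to a ball and confines the iterates
with a self-concordant barrier. It tracks the regularized leader by Newton
steps, approximates inverse Hessians by Taylor series, and counts the rounds
that need a full inversion. Wang, Zhao and Zhou \cite{WZZ26} replace the barrier
by generalized projections that are performed only when the iterate leaves a
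larger ball, and they count those rounds instead. The simplest previous proof we
know of is that of Bai, Zhang and Zhang \cite{BZZ26}. Their Normalized ONS takes
unconstrained Newton steps along rescaled gradients. It already removes the term
$d^\omega\sqrt T$ in case (a); they do not treat case (b).

All three proofs center the quadratic model of the loss at the internal iterate
$\bw_t$. The model is then valid only while $\inner{\bg_t}{\bw_t-\bw}$ is
bounded above, where $\bg_t$ is the surrogate gradient. The barrier, the
deferred projections and the rescaling are three ways to enforce this bound. We
center the model at the \emph{played} point $\bu_t$, which lies in $\K$, so
there is nothing to enforce. The distance from $\bw_t$ to $\K$ then enters the
analysis only through a residual $r_t$, for which we need a lower bound and no
upper bound. This is the source of the simplification.

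Concretely, the proof in \cite{BZZ26} has three steps besides the textbook
inequalities for exp-concavity and log-determinants, which we also use. The
first is the clipped gradient correction of \cite{Cut20}, with its sign and norm
estimates. Here it shrinks to the addition of $\bnu_t$. The second, their key
step, is the rescaling, with a convex-combination argument that carries a
two-sided bound from the played point to the internal iterate
\cite[Lemma~1]{BZZ26}. It has no counterpart here. The third is the ONS
recursion for the distance to the comparator in a changing norm. We never track
that distance: the calculation that gives our update formula also gives the
increase of $\min\Phi_t$, and this suffices.

The ingredients we combine are known. Without $\bnu_t$, our squares are, up to
an affine change, the surrogate losses of Follow the Approximate Leader
\cite{HAK07}, which minimizes their sum over $\K$. Adding a normal vector to the
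gradient to remove a constraint is due to Cutkosky and Orabona \cite{CO18}.
Lemma~\ref{lem:rls} is the classical recursive least-squares identity; see
\cite{AW01} and \cite[Theorem~1]{ZV09} for its use in online regression. Using a
sign condition on the prediction in place of a bound on the iterate is the idea
behind the second-order Perceptron \cite{CCG05}. Sakaue \cite{Sak26} used it to
avoid generalized projections in contextual recommendation, a scale-invariant
problem, and the lower bound in \eqref{eq:sandwich} is an affine analogue of the
potential inequality there. Replacing projections by bisection along a ray
follows \cite{Mha22,Mha25}, and shrinking the comparator follows \cite{MG23}. No
result of these papers is used as a black box.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ls} gives the
algorithm and proves \eqref{eq:sandwich}. Section~\ref{sec:main} implements the
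algorithm with either oracle and deduces the main theorem and its stochastic
version. Section~\ref{sec:discussion} is a short discussion.

\section{Preliminaries}\label{sec:prelim}

The set $\K\subset\reals^d$ is nonempty, closed and convex. We write $\|\cdot\|$
for the Euclidean norm, $\cB(r)$ for the closed ball of radius $r$ about the
origin, and $a\wedge b$ for $\min\{a,b\}$. Arithmetic operations and square
roots have unit cost, and $\widetilde O$ omits polylogarithmic factors.

\begin{definition}[Oracles]
On input $\by\in\reals^d$, a \emph{projection oracle} returns the point of $\K$
nearest to $\by$, at cost $\Tproj$. A \emph{separation oracle}, at cost $\Tsep$,
reports that $\by\in\K$ or else returns $\bs\in\reals^d$ with
$\inner{\bs}{\bv}<\inner{\bs}{\by}$ for all $\bv\in\K$.
\end{definition}

\begin{definition}
For $\alpha>0$, we call $f\colon\K\to\reals$ \emph{$\alpha$-exp-concave} when
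$e^{-\alpha f}$ is concave.
\end{definition}

We use two standard inequalities, both proved in Appendix~\ref{app:background}.
If $f$ is $\alpha$-exp-concave, $\bzeta$ is a subgradient of $f$ at $\bu\in\K$,
and $0<2\beta\le\alpha$, then
\begin{equation}\label{eq:tangent}
e^{2\beta(f(\bu)-f(\bw))}\le 1+2\beta\inner{\bzeta}{\bu-\bw}
\qquad\text{for all }\bw\in\K .
\end{equation}
Also,
\begin{equation}\label{eq:log}
\ln(1+2x)\le 1-(1-x)^2\qquad\text{for }-\tfrac12<x\le\tfrac12 .
\end{equation}
Finally, recall the rank-one formulas: if $A$ is positive definite and
$c=1+\bg^\top A^{-1}\bg$, then
\begin{equation}\label{eq:rankone}
\det(A+\bg\bg^\top)=c\det A,\qquad
(A+\bg\bg^\top)^{-1}=A^{-1}-(A^{-1}\bg)(A^{-1}\bg)^\top/c .
\end{equation}

\section{Efficient Online Exp-Concave Optimization via Least Squares}\label{sec:ls}

This section presents Algorithm~\ref{alg:ls} and bounds its regret. We work
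under the normalization of \cite{MG23}.

\begin{assumption}\label{ass:loss}
We have $\K\subseteq\cB(1)$. Each $f_t$ is $\alpha$-exp-concave and
$1$-Lipschitz on $\K$, and the observed subgradients satisfy $\|\bzeta_t\|\le1$.
\end{assumption}

The algorithm consults $\K$ only to obtain a feasible point and an outward
direction with the following properties. The example to keep in mind is the
Euclidean projection with its unit normal, for which $\cW=\K$.

\begin{definition}[Support pair]\label{def:pair}
Let $\cW\subseteq\K$ and $\by\in\reals^d$. We call
$(\bu,\bnu)\in\K\times\reals^d$ a \emph{$\cW$-support pair} for $\by$ if
\[
\text{\rm(i) }\ \inner{\bnu}{\by-\bu}=\|\by-\bu\|;\qquad
\text{\rm(ii) }\ 0\le\inner{\bnu}{\bu-\bw}\le2\ \text{ for all }\bw\in\cW;\qquad
\text{\rm(iii) }\ \|\bnu\|\le2\sqrt d .
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Unconstrained Least Squares for Exp-Concave Losses.}\label{alg:ls}
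\begin{algorithmic}[1]
\REQUIRE A parameter $\beta>0$ and a routine that computes $\cW$-support pairs.
\STATE Set $\Phi_1(\bw)=\|\bw\|^2$.
\FOR{$t=1,\dots,T$}
\STATE Let $\bw_t=\argmin_{\bw\in\reals^d}\Phi_t(\bw)$, and compute a
$\cW$-support pair $(\bu_t,\bnu_t)$ for $\bw_t$.
\STATE Play $\bu_t$, observe $\bzeta_t\in\partial f_t(\bu_t)$, and set
$\bg_t=\beta(\bzeta_t+\bnu_t)$.
\STATE Set $\Phi_{t+1}(\bw)=\Phi_t(\bw)+(1+\inner{\bg_t}{\bw-\bu_t})^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Efficient Computation of the Least-Squares Iterates}

All minima of $\Phi_t$ are taken over $\reals^d$. Define
\[
A_t:=I+\sum_{s<t}\bg_s\bg_s^\top,\qquad
c_t:=1+\bg_t^\top A_t^{-1}\bg_t,\qquad
r_t:=1+\inner{\bg_t}{\bw_t-\bu_t}.
\]

\begin{lemma}[Adding one square]\label{lem:rls}
For every $t$, we have $\bw_{t+1}=\bw_t-(r_t/c_t)A_t^{-1}\bg_t$ and
$\min\Phi_{t+1}=\min\Phi_t+r_t^2/c_t$.
\end{lemma}

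\begin{proof}
The quadratic $\Phi_t$ has Hessian $2A_t$ and minimizer $\bw_t$, so
\[
\Phi_{t+1}(\bw_t+\bv)=\min\Phi_t+\bv^\top A_t\bv+(r_t+\inner{\bg_t}{\bv})^2 .
\]
At $\bv=-(r_t/c_t)A_t^{-1}\bg_t$ we have $r_t+\inner{\bg_t}{\bv}=r_t/c_t$. Hence
the gradient $2A_t\bv+2(r_t/c_t)\bg_t$ vanishes there, and the last two terms
add up to $(r_t/c_t)^2(c_t-1)+(r_t/c_t)^2=r_t^2/c_t$.
\end{proof}

It is therefore enough to store $\bw_t$ and $A_t^{-1}$, starting from $\bm 0$
and $I$. By Lemma~\ref{lem:rls} and \eqref{eq:rankone}, each round takes one
support pair and $O(d^2)$ further operations.

\subsection{Regret Guarantee}

\begin{theorem}[Regret of Algorithm~\ref{alg:ls}]\label{thm:regret}
Let Assumption~\ref{ass:loss} hold, and let
$0<\beta\le\frac18\wedge\frac\alpha2$. Then, for every $\bw\in\cW$,
\[
\sum_{t=1}^T\bigl(f_t(\bu_t)-f_t(\bw)\bigr)\le\frac{1+d\ln(1+T)}{2\beta}.
\]
\end{theorem}

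\begin{proof}
It suffices to prove the two sides of \eqref{eq:sandwich}.

\emph{Lower bound.} By (i) and $\|\bzeta_t\|\le1$, we have
$r_t=1+\beta\bigl(\inner{\bzeta_t}{\bw_t-\bu_t}+\|\bw_t-\bu_t\|\bigr)\ge1$.
Thus $r_t^2/c_t\ge1/c_t\ge1-\ln c_t$, and Lemma~\ref{lem:rls} and
\eqref{eq:rankone} give
\[
\Phi_{T+1}(\bw)\ \ge\ \min\Phi_{T+1}\ \ge\ \sum_{t=1}^T(1-\ln c_t)\ =\ T-\ln\det A_{T+1}.
\]
By (iii), $\|\bg_t\|\le(1+2\sqrt d)/8\le\sqrt d$. The AM--GM inequality then
gives $\det A_{T+1}\le(\operatorname{tr}A_{T+1}/d)^d\le(1+T)^d$.

\emph{Upper bound.} Let $x_t:=\inner{\bg_t}{\bu_t-\bw}$. By (ii) and
$\|\bu_t-\bw\|\le2$,
\[
\beta\inner{\bzeta_t}{\bu_t-\bw}\le x_t\le4\beta\le\tfrac12 .
\]
So \eqref{eq:tangent} gives $e^{2\beta(f_t(\bu_t)-f_t(\bw))}\le1+2x_t$. In
particular $x_t>-\frac12$, and \eqref{eq:log} yields
$(1-x_t)^2\le1-2\beta(f_t(\bu_t)-f_t(\bw))$. Therefore
\[
\Phi_{T+1}(\bw)=\|\bw\|^2+\sum_{t=1}^T(1-x_t)^2
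\ \le\ 1+T-2\beta\sum_{t=1}^T\bigl(f_t(\bu_t)-f_t(\bw)\bigr).\qedhere
\]
\end{proof}

\section{Online/Stochastic Exp-Concave Optimization with Either Oracle}\label{sec:main}

It remains to compute support pairs. We do this for each oracle, and then pass
to the stochastic setting.

\subsection{Efficient Online Exp-Concave Optimization via Projection or Separation}

With the separation oracle we make the same geometric assumption as \cite{MG23}.

\begin{assumption}\label{ass:sym}
We have $\K=-\K$ and $\cB(1/\sqrt d)\subseteq\K$.
\end{assumption}

\begin{lemma}\label{lem:pair}
Let $\K\subseteq\cB(1)$ and $\by\in\reals^d$.
\begin{itemize}
\item[(a)] A $\K$-support pair for $\by$ can be computed with one projection and
$O(d)$ operations.
\item[(b)] Under Assumption~\ref{ass:sym}, a $(1-\frac1T)\K$-support pair for
$\by$ can be computed with at most $N+2$ separation queries and $O(dN)$
operations, where $N:=\lceil\log_2(2\sqrt d\,T)\rceil$.
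\end{itemize}
\end{lemma}

\begin{proof}
Call the oracle at $\by$. If $\by\in\K$, return $(\by,\bm 0)$. Assume from now
on that $\by\notin\K$.

[\textbf{Case (a)}] Let $\bu$ be the projection of $\by$ and
$\bnu=(\by-\bu)/\|\by-\bu\|$. The optimality condition for $\bu$ is the lower
bound in (ii). The other requirements are immediate, as $\|\bnu\|=1$ and $\K$
has diameter at most $2$.

[\textbf{Case (b)}] Let $\be=\by/\|\by\|$. The interval
$[a,b]=[0,\|\by\|\wedge2]$ satisfies $a\be\in\K$ and $b\be\notin\K$. Halve it
$N$ times, querying the midpoint each time so as to preserve this property. At
the end $a\le1$ and $b>1/\sqrt d$, so $b-a\le1/(\sqrt d\,T)\le b/T$. Query
$b\be$ to get $\bs$ with $\inner{\bs}{\bv}<b\inner{\bs}{\be}$ for all
$\bv\in\K$. Taking $\bv=\bm0$ shows that $\inner{\bs}{\be}>0$. Return
\[
\bu=a\be,\qquad \bnu=\bs/\inner{\bs}{\be}.
\]
Property (i) holds because $\inner{\bnu}{\be}=1$ and $\by-\bu$ is a positive
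multiple of $\be$. By symmetry, $|\inner{\bnu}{\bv}|\le b$ for all $\bv\in\K$.
This gives (iii), since $\cB(1/\sqrt d)\subseteq\K$ and $b\le2$. For
$\bw\in(1-\frac1T)\K$ it also gives
$|\inner{\bnu}{\bw}|\le(1-\frac1T)b\le a$. As $\inner{\bnu}{\bu}=a\le1$,
property (ii) follows.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:loss} hold, run Algorithm~\ref{alg:ls} with
$\beta=\frac18\wedge\frac\alpha2$, and put
\[
R_T:=\max\{4,\alpha^{-1}\}\,\bigl(1+d\ln(1+T)\bigr).
\]
\begin{itemize}
\item[(a)] With the pairs of Lemma~\ref{lem:pair}(a), we have $\Reg_T\le R_T$,
and the total cost is $O((\Tproj+d^2)T)$.
\item[(b)] Under Assumption~\ref{ass:sym} and with the pairs of
Lemma~\ref{lem:pair}(b), we have $\Reg_T\le R_T+1$, and the total cost is
$O(d^2T+(\Tsep+d)\,T\ln(2dT))=\widetilde O((\Tsep+d^2)T)$.
\end{itemize}
\end{theorem}

\begin{proof}
Each round takes one support pair and $O(d^2)$ operations, so
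Lemma~\ref{lem:pair} gives the costs. The regret bound in (a) is
Theorem~\ref{thm:regret} with $\cW=\K$. For (b), fix $\bw\in\K$ and apply
Theorem~\ref{thm:regret} to the comparator $(1-\frac1T)\bw$. This point is
within $1/T$ of $\bw$ and the losses are $1$-Lipschitz, so the total losses of
the two comparators differ by at most $1$.
\end{proof}

\begin{remark}[Inner radius]
The size of $\bnu_t$ affects the regret only through $\ln\det A_{T+1}$. If a
symmetric $\K$ is only known to contain $\cB(\rho)$, for some $0<\rho\le1$,
replace $\sqrt d$ by $1/\rho$ in (iii) and in $N$. The same proofs give
$\|\bg_t\|\le1/\rho$, and the regret bound of (b) with $\ln(1+T/(d\rho^2))$ in
place of $\ln(1+T)$. Thus a poorly rounded set costs only a logarithmic factor.
\end{remark}

\subsection{Application to Stochastic Exp-Concave Optimization}

The usual online-to-batch conversion now recovers the stochastic guarantee
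\cite[Theorem~11]{MG23}, without its restriction $\veps\le1/d$.

\begin{assumption}\label{ass:stoch}
Assumption~\ref{ass:loss} holds with $f_t=f(\cdot,\xi_t)$, where
$\xi_1,\xi_2,\dots$ are i.i.d.\ and $F:=\mathbb E[f(\cdot,\xi_1)]$ is finite.
\end{assumption}

\begin{theorem}\label{thm:stoch}
Let Assumption~\ref{ass:stoch} hold and let $\veps\in(0,1]$. Run the algorithm
of either case of Theorem~\ref{thm:main} for $T=\lceil L\ln L\rceil$ rounds,
where $L:=2d/(\beta\veps)$. Then $\bar\bu:=\frac1T\sum_{t=1}^T\bu_t$ satisfies
\[
\mathbb E[F(\bar\bu)]-\min_{\bw\in\K}F(\bw)\le\veps .
\]
For fixed $\alpha$, the cost is $\widetilde O(\frac d\veps(d^2+\Tproj))$ in case
(a) and $\widetilde O(\frac d\veps(d^2+\Tsep))$ in case (b).
\end{theorem}

\begin{proof}
Let $\bw_*$ minimize $F$ over $\K$. Since $F$ is convex and $\bu_t$ is
independent of $\xi_t$,
\[
\mathbb E[F(\bar\bu)]-F(\bw_*)
\le\frac1T\,\mathbb E\sum_{t=1}^T\bigl(f_t(\bu_t)-f_t(\bw_*)\bigr)
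\le\frac{R_T+1}{T}.
\]
As $L\ge16$, we have $1+T\le L^2$, and so $R_T+1\le(2d/\beta)\ln L\le\veps T$.
The costs follow from Theorem~\ref{thm:main}.
\end{proof}

On the Euclidean ball $\Tproj=O(d)$, so the cost is $\widetilde O(d^3/\veps)$.
This is the bound with which \cite{MG23} answered Koren's question.

\section{Discussion}\label{sec:discussion}

Once the quadratic model is centered at the played point, the least-squares
iterate can be left unconstrained, and its norm never has to be estimated. We
chose the constants to keep the proof short; in case (a), the leading constant
in \cite{BZZ26} is smaller than ours.

In case (b), symmetry is needed only for the upper bound in (ii). If instead
$-\K\subseteq\kappa\K$, that bound becomes $1+\kappa$, and the proof goes
through with $\beta=\frac1{6+2\kappa}\wedge\frac\alpha2$. The regret is then
$O(d(\alpha^{-1}+\kappa)\ln(1+T))$. Our method still updates a $d\times d$
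matrix, so it does not address Koren's further question of whether linear time
per round can be achieved.

\appendix

\section{Background on Exp-Concave Functions}\label{app:background}

\begin{proof}[Proof of \eqref{eq:tangent}]
This is the tangent inequality for $e^{-2\beta f}$; we check it without assuming
differentiability. The function $e^{-2\beta f}=(e^{-\alpha f})^{2\beta/\alpha}$
is concave because $0<2\beta/\alpha\le1$. Hence
$\phi(s):=e^{2\beta(f(\bu)-f(\bu+s(\bw-\bu)))}$ is concave on $[0,1]$, with
$\phi(0)=1$. For $s\in(0,1]$, concavity and the subgradient inequality give
\[
\phi(1)-1\le\frac{\phi(s)-1}{s}\le\frac{e^{2\beta s\inner{\bzeta}{\bu-\bw}}-1}{s}.
\]
Let $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:log}]
The function $1-(1-x)^2-\ln(1+2x)$ vanishes at $0$. Its derivative
$2x(1-2x)/(1+2x)$ is nonpositive on $(-\frac12,0]$ and nonnegative on
$[0,\frac12]$.
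\end{proof}

\end{document}
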